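Claude

*Autonomous unpublished manuscript*

PAPER

# Learning Bounded Unions of Regular Patterns with Aperiodic Separators in Polynomial Time and Data over Small Alphabets

**SUMMARY** The standard efficient learner for unions of $k$ regular pattern languages relies on compactness with respect to containment, and so needs an alphabet that grows with $k$. Taketa et al. lowered the required number $\sigma$ of constant symbols from $2k-1$ to $k+2$ by forbidding adjacent variables. This paper shows that separating the variables more strongly permits efficient learning over any alphabet with $\sigma\ge2$, although compactness fails. A regular pattern is *$d$-separated* if the constant block between any two consecutive variables has least period at least $d$, even after $d-1$ symbols are deleted from one of its ends. The case $d=1$ is non-adjacency. For fixed $k$ and $d\ge5\max\{5,\lceil 8k/(\sigma-1)\rceil\}$, we prove that unions of at most $k$ such patterns are identifiable from positive data in polynomial time and data. The number of variables and the block lengths are unbounded, and the $k$ languages may overlap. If $k\ge115\sigma d$, exponentially many examples are needed in the worst case. Hence, for $k\ge\sigma$, the necessary and sufficient separation is $\Theta(k/\sigma)$. We also show that, for $k\ge6\sigma$, no lower bound on block length alone suffices.

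**key words:** *regular pattern language, bounded union, positive data, polynomial time and data, tell-tale set, period of a string*

## 1. Introduction

A pattern [1] is a string of constant symbols and variables, and it is *regular* if no variable is repeated. Its language is obtained by substituting non-empty constant strings for the variables. For example, $ax_1bbx_2$ generates the strings $aubbv$ with $u$ and $v$ non-empty. A single regular pattern language is inferable from positive data in polynomial time [3], and unions of at most $k$ pattern languages are inferable in the limit [4].

Arimura, Shinohara and Otsuki [5] gave a polynomial-time algorithm for such unions under *compactness*, the property that $L(p)\subseteq L(q_1)\cup\dots\cup L(q_k)$ implies $L(p)\subseteq L(q_i)$ for some $i$. Let $\sigma$ be the number of constant symbols. For $k\ge3$, Sato, Mukouchi and Zheng [6] found that compactness holds exactly when $\sigma\ge2k-1$. Taketa et al. [7] corrected the proof. They also showed that $\sigma\ge k+2$ suffices when no two variables are adjacent, with the aim of learning unions over smaller alphabets. On a fixed alphabet, however, this approach stops early. Over the four letters of DNA it covers two patterns, and over two letters it covers no proper union.

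In this paper, we treat non-adjacency as the first level of a hierarchy. A pattern is *$d$-separated* if every constant block between two consecutive variables has least period at least $d$, even after its first $d-1$ or its last $d-1$ symbols are deleted. Almost all long strings have this property. Let $\mathcal{RP}^k_d$ be the class of sets of at most $k$ such patterns, and put

$$\lambda=\max\{5,\lceil 8k/(\sigma-1)\rceil\}.$$

Our main result is that, for fixed $k$, $\sigma\ge2$ and $d\ge5\lambda$, the class $\mathcal{RP}^k_d$ is identifiable from positive data in polynomial time and data (Theorem 2). In particular, two letters suffice for every $k$ when $d=40k$. The condition is optimal up to a constant factor for $k\ge\sigma$ (Theorem 3), and aperiodicity cannot be replaced by length (Theorem 4). Thus it is the product $\sigma d$ that governs how many patterns can be learned together. Table 1 compares these results with the earlier ones.

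**Table 1** Conditions for unions of $k$ regular patterns over $\sigma\ge2$ symbols.

| Patterns | Condition | Conclusion |
|---|---|---|
| arbitrary | $\sigma\ge2k-1$, $k\ge3$ | compactness [6], [7] |
| $1$-separated | $\sigma\ge k+2$ | compactness [7] |
| $d$-separated | $d\ge5\lambda$, $k$ fixed | polynomial time and data (Theorem 2) |
| $d$-separated | $k\ge115\sigma d$ | exponential data (Theorem 3) |
| blocks between variables of length $\ge M$, any $M$ | $k\ge6\sigma$ | exponential data (Theorem 4) |

Compactness fails for every $d$ once $k\ge\sigma$, so another principle is needed. We construct a set $T(P)\subseteq L(P)$ of polynomial size with the following property: if a union in the class contains $T(P)$ but misses a string of $L(P)$, then it contains a strictly shorter string outside $L(P)$ (Theorem 1). A learner that avoids short strings whenever it can therefore prefers the target.

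Our learning criterion is the positive-data form of that of de la Higuera [8]. It bounds the amount of data as well as the time. Unlike the algorithm of [5], ours is not guaranteed to return a minimal union on every sample. It does so once the sample contains a prescribed subset of the target, of polynomial size.

Uemura and Sato [9] studied compactness for unions of erasing regular patterns, again over alphabets growing with $k$. Case et al. [10] learned a single erasing regular pattern with blocks of a fixed length from random examples. Holte, Mousawi and Zilles [11] and Mousawi and Zilles [12] obtained small tell-tale sets for classes of single relational patterns. The binary result in [12] also restricts the constant blocks. Our rule for choosing a hypothesis is a variant of the most fitting covers of Ng and Shinohara [13], and it is a preference relation in the sense of Gao et al. [14]. Recovering a pattern by comparing its shortest strings is an idea from [1] and [15]. The new point here is that polynomially many examples make such a rule succeed without compactness.

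Section 2 gives definitions and a lemma on strings. Section 3 analyzes the shortest strings on which two unions differ. Section 4 constructs $T(P)$ and the learner, and Section 5 shows that the separation condition is needed.

## 2. Preliminaries

### 2.1 Basic Definitions and Notations

Throughout, $\Sigma$ is a finite alphabet with $\sigma\ge2$ symbols, two of which are $a$ and $b$. The empty string is $\varepsilon$. The $i$-th symbol of a string $t$ is $t[i]$, and $t[i..j]$ is the factor from position $i$ to position $j$.

A *regular pattern* is a non-empty string

$$p=f_0x_1f_1\cdots x_mf_m\qquad(m\ge0),$$

where the $x_i$ are distinct variables and $f_i\in\Sigma^*$. The $f_i$ are the *blocks* of $p$, and $f_1,\dots,f_{m-1}$ are its *interior* blocks. A *parse* of $t$ by $p$ is a factorization $t=f_0z_1f_1\cdots z_mf_m$ with $z_i\in\Sigma^+$. The $z_i$ are its *gaps*. The language $L(p)$ consists of the strings that have a parse by $p$. For a finite set $P$ of patterns, $L(P)=\bigcup_{p\in P}L(p)$. The *size* of a finite set of strings or patterns is the sum of their lengths. We abbreviate the pattern $x_0v_1x_1\cdots v_rx_r$ as $[v_1,\dots,v_r]$.

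For a non-empty string $g$, let $\mathrm{per}(g)$ be the least $\delta\ge1$ such that $g[i]=g[i+\delta]$ whenever both sides are defined. Two occurrences of $g$ in a string begin at least $\mathrm{per}(g)$ positions apart. If $g$ is a factor of $g'$, then $\mathrm{per}(g)\le\mathrm{per}(g')$.

**Definition 1:** Let $d\ge1$. A string $f$ with $|f|\ge d$ is a *$d$-separator* if

$$\mathrm{per}(f[1..|f|-d+1])\ge d\quad\text{and}\quad\mathrm{per}(f[d..|f|])\ge d.$$

A regular pattern is *$d$-separated* if all its interior blocks are $d$-separators. The class of non-empty sets of at most $k$ such patterns is denoted by $\mathcal{RP}^k_d$.

The first and last blocks are unrestricted. Different blocks, in the same pattern or in different patterns, may be equal or may overlap. The class $\mathcal{RP}^k_1$ is the class with non-adjacent variables of [7], and $\mathcal{RP}^k_{d+1}\subseteq\mathcal{RP}^k_d$.

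**Proposition 1:**

(i) A string that contains a $d$-separator is a $d$-separator.

(ii) For $i\ge1$, the string $C_i=a^db^ia^d$ is a $d$-separator.

(iii) For each $m\ge2d-1$, fewer than $\sigma^{2d}$ strings of length $m$ are not $d$-separators.

**Proof.** Part (i) follows from the monotonicity of $\mathrm{per}$. So does (ii), since $\mathrm{per}(a^db)=\mathrm{per}(ba^d)=d+1$. For (iii), choose the end at which the condition fails, the $d-1$ deleted symbols, and one period of the rest. There are at most $2\sigma^{d-1}\sum_{\delta<d}\sigma^\delta<\sigma^{2d}$ choices. □

**Example 1:** We have $L(xa)\subseteq\bigcup_{c\in\Sigma}L(cx)$, and no single $L(cx)$ contains $L(xa)$. These patterns have no interior blocks. Hence $\mathcal{RP}^k_d$ lacks compactness for all $d$ and all $k\ge\sigma$.

### 2.2 Characteristic Sets and Polynomial Data

Let $\mathcal C$ be a class of finite sets of regular patterns.

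**Definition 2:** Let $P\in\mathcal C$, and let $T\subseteq L(P)$ be finite. The set $T$ is a *characteristic set* of $L(P)$ within $\mathcal C$ if $T\subseteq L(Q)$ implies $L(P)\subseteq L(Q)$ for all $Q\in\mathcal C$. It is a *tell-tale* [2] if no $Q\in\mathcal C$ satisfies $T\subseteq L(Q)\subsetneq L(P)$.

**Definition 3** (cf. [8])**:** The class $\mathcal C$ is *identifiable from positive data in polynomial time and data* if there is a polynomial-time algorithm $\mathcal A$ with the following properties.

(i) For each non-empty finite $S\subseteq\Sigma^+$, we have $\mathcal A(S)\in\mathcal C$ and $S\subseteq L(\mathcal A(S))$.

(ii) Each $P\in\mathcal C$ has a non-empty set $S_P\subseteq L(P)$, of size polynomial in the size of $P$, such that $L(\mathcal A(S))=L(P)$ for all finite $S$ with $S_P\subseteq S\subseteq L(P)$.

Our lower bounds use the next observation. It depends neither on the running time nor on the form of the hypotheses.

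**Lemma 1:** The set $S_P$ is a tell-tale of $L(P)$. Moreover, suppose that $Q_1,\dots,Q_r\in\mathcal C$ satisfy $L(Q_i)\subsetneq L(P)$ and that the sets $L(P)\setminus L(Q_i)$ are pairwise disjoint. Then every tell-tale of $L(P)$ has at least $r$ elements.

**Proof.** If $S_P\subseteq L(Q)\subseteq L(P)$, then the output on $S_P\cup S_Q$ generates both $L(P)$ and $L(Q)$, so these languages are equal. For the second statement, a tell-tale must meet every $L(P)\setminus L(Q_i)$. □

### 2.3 Filling a Hole in a String

**Lemma 2:** Let $f,u,v\in\Sigma^*$ and $h\ge1$. There are at most $2h$ strings $\gamma\in\Sigma^h$ such that $f=u'\gamma v'$ for some suffix $u'$ of $u$ and some prefix $v'$ of $v$.

The cases $h=1$ and $h=2$ correspond to Lemma 10 of [6] and to the five-string claim in Lemma 11 of [7], respectively.

**Proof.** Call $|u'|$ an *offset* of $\gamma$. For any two offsets $i$ and $i'$,

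$$f[i+s]=f[i'+s]\qquad(s\le0\text{ or }s>h)\tag{1}$$

whenever both sides are defined, because both are the same symbol of $u$ or of $v$.

Suppose that there are $2h+1$ such strings, and choose an offset for each. These offsets are distinct. Let $i_1,i_2,i_3$ be the smallest, the median and the largest, so that $i_2-i_1\ge h$ and $i_3-i_2\ge h$. For $1\le s\le h$, the position $i_1+i_3-i_2+s$ lies between $i_1+s$ and $i_3+s$. Apply (1) first to $i_2,i_3$ with displacement $i_1-i_2+s\le0$, and then to $i_1,i_2$ with displacement $i_3-i_2+s>h$. This gives

$$f[i_1+s]=f[i_1+i_3-i_2+s]=f[i_3+s].$$

Hence the strings with offsets $i_1$ and $i_3$ are equal, a contradiction. □

## 3. Shortest Strings on Which Two Unions Differ

In this section, $k\ge1$, $\lambda=\max\{5,\lceil8k/(\sigma-1)\rceil\}$ and $d\ge5\lambda$.

**Definition 4:** A string $t$ is *$\ell$-tight* for a pattern $p$ if no parse of $t$ by $p$ has a gap longer than $\ell$. It is $\ell$-tight for a set of patterns if it is $\ell$-tight for each member. We write $B_N(P)$ for the set of strings of length $N$ in $L(P)$ that are $3\lambda$-tight for $P$.

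A string outside $L(p)$ is $\ell$-tight for $p$ for every $\ell$. If the patterns of $P$ have length at most $n$, then $B_N(P)=\emptyset$ for $N>3\lambda n$.

### 3.1 Shortening a Tight String

**Lemma 3:** Let $R\in\mathcal{RP}^k_d$ and $\ell\ge\lambda$. Suppose that $t=uzv$ is $\ell$-tight for $R$ and $|z|>\ell+2\lambda$. Then there is $z'\in\Sigma^+$ such that $|z'|<|z|$ and $uz'v\notin L(R)$.

**Proof.** Choose $i,j\in\{0,\dots,\lambda-1\}$ and $\gamma\in\Sigma^\lambda$ uniformly and independently. Let $\alpha$ be the prefix of $t$ of length $|u|+i$, and let $\beta$ be the suffix of $t$ of length $|v|+j$. Then $t=\alpha z_0\beta$ with $|z_0|>\ell\ge\lambda$. The string $t'=\alpha\gamma\beta$ has the form $uz'v$ with $0<|z'|<|z|$. We show that $t'\in L(R)$ has probability less than $1$.

Say that a block $f$ of a pattern in $R$ *hits* if some occurrence of $f$ in $t'$ shares a position with the displayed $\gamma$. For a first block we require this occurrence to be a prefix of $t'$, and for a last block a suffix of $t'$.

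*Claim 1.* A given block hits with probability at most

$$\eta=\frac{2}{\lambda(\sigma-1)}+2\lambda\sigma^{-\lambda}.$$

*Proof of Claim 1.* The occurrence contains the first or the last position of $\gamma$. For an interior block this holds because $|f|\ge d>\lambda$. For the other blocks it follows from the prefix or suffix requirement.

If it contains both positions, then Lemma 2 leaves at most $2\lambda$ values of $\gamma$ for each pair $i,j$. This case has probability at most $2\lambda\sigma^{-\lambda}$.

Suppose that it contains exactly the first $s$ positions of $\gamma$, where $1\le s<\lambda$. Then $f$ is not a last block. The string $f^-=f[1..|f|-s]$ is a suffix of $\alpha$, and the first $s$ symbols of $\gamma$ are prescribed. At most one value of $i$ is possible for each $s$:

- If $f$ is a first block, then $\alpha=f^-$, which determines $i$.
- If $f$ is interior, then $\mathrm{per}(f^-)\ge d$. Two values of $i$ would give occurrences of $f^-$ in $t$ fewer than $\lambda$ positions apart.

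Summing over $s$, this case has probability at most $\sum_{s\ge1}\lambda^{-1}\sigma^{-s}=1/(\lambda(\sigma-1))$. The remaining case is symmetric, with $j$ in place of $i$. (*End of Proof of Claim 1*)

*Claim 2.* Each $r\in R$ has a set of at most two blocks, not depending on the random choices, one of which hits whenever $t'\in L(r)$.

*Proof of Claim 2.* Let $r=f_0x_1\cdots x_mf_m$. If $m=0$, take $f_0$. Otherwise, let $e$ be the largest index in $\{1,\dots,m\}$ such that some prefix of $\alpha$ has a parse by $f_0x_1\cdots x_{e-1}f_{e-1}$. For $e=1$ this means that $f_0$ is a prefix of $\alpha$. Put $e=0$ if there is no such index.

The shortest prefixes of $t$ that witness two consecutive positive indices differ in length by more than $d$. Since $|\alpha|$ ranges over $\lambda$ consecutive values, $e$ takes at most two values.

Consider a parse of $t'$ by $r$, and suppose that its block $f_e$ shares no position with $\gamma$. Then this block lies in $\alpha$ or in $\beta$. Here an empty $f_0$ is regarded as lying in $\alpha$, and an empty $f_m$ in $\beta$.

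- If it lies in $\alpha$, then $e<m$, and the parse contradicts the maximality of $e$.
- If it lies in $\beta$, then $e\ge1$. Place $f_0,\dots,f_{e-1}$ in $\alpha$ as in the definition of $e$, and place $f_e,\dots,f_m$ in $\beta$ as in the given parse. This is a parse of $t$ with a gap containing $z_0$, which contradicts $\ell$-tightness.

Hence $f_e$ hits. (*End of Proof of Claim 2*)

We have $8k\le\lambda(\sigma-1)$ and $\sigma-1\le(\sigma/2)^2\le(\sigma/2)^\lambda$. By the two claims,

$$\Pr[t'\in L(R)]\le2k\eta\le\frac12+\frac{\lambda^2(\sigma-1)}{2\sigma^\lambda}\le\frac12+\frac{\lambda^2}{2^{\lambda+1}}<1,$$

where the last step uses $\lambda\ge5$. □

We apply Lemma 3 twice, once to each of the two unions being compared.

**Lemma 4:** Let $P,Q\in\mathcal{RP}^k_d$, let $w$ be a shortest string in $L(P)\setminus L(Q)$, and let $N=|w|$.

(i) $w\in B_N(P)$.

(ii) If every string of $L(Q)$ shorter than $N$ belongs to $L(P)$, then every string of $B_N(P)$ is $5\lambda$-tight for $Q$.

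**Proof.** (i) Since $w\notin L(Q)$, it is $\lambda$-tight for $Q$. Suppose that a parse of $w$ by $p\in P$ has a gap longer than $3\lambda$. Apply Lemma 3 to this gap with $R=Q$ and $\ell=\lambda$. The result is a shorter string in $L(p)\setminus L(Q)$, a contradiction.

(ii) Suppose that a parse of $t\in B_N(P)$ by $q\in Q$ has a gap longer than $5\lambda$. Apply Lemma 3 to this gap with $R=P$ and $\ell=3\lambda$. The result is a string of $L(q)\setminus L(P)$ shorter than $N$, a contradiction. □

As in [6], let $S_\ell(P)$ be the set of strings obtained from $P$ by substituting strings of length at most $\ell$. Lemma 4 (i) gives a counterpart of the results on $S_2(P)$ in [6] and [7].

**Corollary 1:** For $d\ge5\lambda$ and $P\in\mathcal{RP}^k_d$, the set $S_{3\lambda}(P)$ is a characteristic set of $L(P)$ within $\mathcal{RP}^k_d$.

This set, like $S_2(P)$, is exponentially large in the number of variables. The next two subsections allow us to select polynomially many of its elements.

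### 3.2 An Automaton for Tight Strings

**Lemma 5:** Let the patterns of $P\in\mathcal{RP}^k_d$ have length at most $n$, and let $N\le3\lambda n$. Then $B_N(P)$ is accepted by a deterministic automaton $\mathcal M_N$ with at most $(4\lambda n)^{6k}$ states. On inputs of length at most $N$, the state determines the number of symbols read. The automaton can be built in time polynomial in this bound and $\sigma$.

**Proof.** Put $\ell=3\lambda$. Consider $p=f_0x_1\cdots x_mf_m\in P$ with $m\ge1$ and an input $t$ of length $N$. For $1\le j\le m$, let $A_j$ be the least length of a prefix of $t$ that has a parse by $f_0x_1\cdots f_{j-1}x_j$. Let $A'_j$ be the least length of a prefix that has such a parse with a gap longer than $\ell$. Longer prefixes have the same properties, since the last gap can be extended.

Let $\mathrm{next}_j(i)$ be the last position of the first occurrence of $f_j$ that begins after position $i$. Undefined values and values above $N$ are read as $\infty$. If $f_0$ is not a prefix of $t$, then all $A_j$ and $A'_j$ are $\infty$. Otherwise,

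$$\begin{aligned}
A_1&=|f_0|+1,&A'_1&=A_1+\ell,\\
A_{j+1}&=\mathrm{next}_j(A_j)+1,&A'_{j+1}&=\min\{\mathrm{next}_j(A'_j)+1,\ A_{j+1}+\ell\}.
\end{aligned}$$

Interior blocks are longer than $\ell$, so the finite values satisfy $A_1\le A'_1<A_2\le A'_2<\cdots$. A left-to-right scan can therefore evaluate the recurrences while storing six items:

- the current position, capped at $N+1$;
- the index and the value of the last $A_j$ reached;
- the index and the value of the last $A'_j$ reached;
- the longest suffix of the input read so far that is a prefix of a block of $p$.

The last item is the usual string-matching state [16]. It can be updated from the next symbol, and it determines which blocks end at the current position. Each item has at most $4\lambda n$ values.

Now $t\in L(p)$ exactly when $f_m$ is a suffix of $t$ and $A_m\le N-|f_m|$. The same condition with $A'_m$ holds exactly when $t$ is not $\ell$-tight for $p$. Both can be read from the final state. For $m=0$, the first and last items suffice. The product over all $p\in P$ gives $\mathcal M_N$. □

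### 3.3 Short Certificates of Non-Membership

**Definition 5:** A *test* for $\mathcal M_N$ consists of one state $\nu$ and at most $20\lambda$ pairs $(i,c)\in\{1,\dots,N\}\times\Sigma$. A string $t\in B_N(P)$ *passes* the test if its run visits $\nu$ and $t[i]=c$ for each of these pairs.

**Lemma 6:** Let $P$ and $N$ be as in Lemma 5, and put $B=B_N(P)$. Let $q$ be a $d$-separated pattern for which every string of $B$ is $5\lambda$-tight. Then each $w\in B\setminus L(q)$ passes a test that no string of $B\cap L(q)$ passes.

**Proof.** Put $\mu=5\lambda$ and $q=g_0x_1\cdots x_mg_m$. If $B\cap L(q)=\emptyset$, the initial state alone is a suitable test. So assume $B\cap L(q)\ne\emptyset$, which implies $|g_0|\le N$. If $g_0$ is not a prefix of $w$, take the initial state and one pair $(i,w[i])$ with $w[i]\ne g_0[i]$.

Otherwise, let $j$ be the largest index with the following property: some $t^*\in B$ has a parse by $q$, and $t^*$ agrees with $w$ up to the end of $g_j$ in that parse. Fix this string and parse, and let $e$ be the position at which $g_j$ ends. Since $w\notin L(q)$, we have $j<m$.

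Let $\nu$ be the state reached on $w[1..e]$. The test consists of $\nu$ and the symbols of $w$ at the following positions. Positions and windows not contained in $\{1,\dots,N\}$ are ignored.

(a) The positions $e+1,\dots,e+\mu$.

(b) For each $\delta$ with $|\delta|<\mu$ such that the window of $w$ of length $|g_j|$ ending at $e+\delta$ differs from $g_j$, one position of mismatch.

(c) For each $\delta$ with $1\le\delta\le\mu$ such that the window of $w$ of length $|g_{j+1}|$ beginning at $e+\delta+1$ differs from $g_{j+1}$, one position of mismatch.

Excluding shifts by sampled mismatches is a familiar device in string matching; cf. [17]. There are fewer than $4\mu=20\lambda$ positions, and $w$ passes the test.

Suppose that $t\in B\cap L(q)$ also passes it. Fix a parse of $t$ by $q$, and let $e'$ be the position at which $g_j$ ends in this parse. Both $t$ and $t^*$ are in state $\nu$ after $e$ symbols. Hence the strings

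$$t_1=t^*[1..e]\;t[e+1..N],\qquad t_2=t[1..e]\;t^*[e+1..N]$$

belong to $B$, and so they are $\mu$-tight for $q$.

*Claim 1.* $e'=e$.

*Proof of Claim 1.* For $j=0$, both positions equal $|g_0|$. Let $j\ge1$.

- Suppose $e'\ge e+\mu$. In $t_1$, place $g_0,\dots,g_j$ as in $t^*$ and the other blocks as in $t$. This parse has a gap containing positions $e+1,\dots,e'+1$, which contradicts $\mu$-tightness.
- Suppose $e'\le e-\mu$. In $t_2$, place $g_0,\dots,g_j$ as in $t$ and the other blocks as in $t^*$. This parse has a gap containing positions $e'+1,\dots,e+1$, again a contradiction.

Thus $|e'-e|<\mu$. By (b), an occurrence of $g_j$ in $w$ ends at $e'$. One also ends at $e$. Since $g_j$ is interior, $\mathrm{per}(g_j)\ge d\ge\mu$, and so $e'=e$. (*End of Proof of Claim 1*)

The gap after $g_j$ in $t$ has length at most $\mu$. By (a), $t$ agrees with $w$ on this gap. By (c), it agrees with $w$ on the following block $g_{j+1}$. Parse $t_1$ by placing $g_0,\dots,g_j$ as in $t^*$ and the other blocks as in $t$. Then $t_1\in B$ agrees with $w$ up to the end of $g_{j+1}$, which contradicts the maximality of $j$. □

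## 4. Learning in Polynomial Time and Data

Let $d\ge5\lambda$, and let $P\in\mathcal{RP}^k_d$ have longest pattern of length $n$. We define $T(P)$ as follows. For every $N\le3\lambda n$ and every $k$-tuple of tests for $\mathcal M_N$, include the lexicographically first string of $B_N(P)$ that passes all $k$ tests, if there is one.

**Theorem 1:** Let $\sigma\ge2$, $k\ge1$, $d\ge5\lambda$ and $P\in\mathcal{RP}^k_d$. The set $T(P)\subseteq L(P)$ has size $(k\sigma n)^{O(k^2)}$ and can be computed within a time bound of the same form. For every $Q\in\mathcal{RP}^k_d$ with $T(P)\subseteq L(Q)$, one of the following holds:

(i) $L(P)\subseteq L(Q)$;

(ii) some string of $L(Q)\setminus L(P)$ is shorter than every string of $L(P)\setminus L(Q)$.

**Proof.** For each $N$ there are at most $(4\lambda n)^{6k}(4\lambda n\sigma)^{20\lambda}$ tests. Since $\lambda\le8k$, the size bound follows. A tuple of tests only restricts the states and symbols allowed at certain positions. The required string is therefore found by a path search in $\mathcal M_N$.

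Suppose that both (i) and (ii) fail. Let $w$ be a shortest string of $L(P)\setminus L(Q)$, and let $N=|w|$. By Lemma 4, $w\in B_N(P)$, so $N\le3\lambda n$, and every string of $B_N(P)$ is $5\lambda$-tight for $Q$. For each $q\in Q$, Lemma 6 gives a test passed by $w$ and by no string of $B_N(P)\cap L(q)$. Repeat one of these tests, if necessary, to obtain a $k$-tuple.

Since $w$ passes all the tests, $T(P)$ contains a string of $B_N(P)$ that passes them all. That string lies outside $L(Q)$, a contradiction. □

Order strings by length and then lexicographically. For distinct languages, write $L\lhd L'$ if the first string in their symmetric difference belongs to $L'$. This is the lexicographic order on characteristic sequences, so it is a strict linear order. It extends proper inclusion. Theorem 1 now gives the following corollary.

**Corollary 2:** Let $d\ge5\lambda$ and $P,Q\in\mathcal{RP}^k_d$. If $T(P)\subseteq L(Q)$, then $L(P)=L(Q)$ or $L(P)\lhd L(Q)$. In particular, $T(P)$ is a tell-tale of $L(P)$ within $\mathcal{RP}^k_d$, and

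$$L(P)=L(Q)\iff T(P)\subseteq L(Q)\text{ and }T(Q)\subseteq L(P).$$

**Theorem 2:** Fix $\sigma\ge2$, $k\ge1$ and $d\ge5\max\{5,\lceil8k/(\sigma-1)\rceil\}$. Then $\mathcal{RP}^k_d$ is identifiable from positive data in polynomial time and data. On a sample of size $m$, the learner runs in time $(\sigma m)^{O(k)}$. For a target $P$ with patterns of length at most $n$, the set $S_P$ has size $(k\sigma n)^{O(k^2)}$.

**Proof.** For strings $s,s'$ of equal length, let $s\vee s'$ be the regular pattern that keeps their common symbols and has a new variable at each position where they differ. On input $S$, the learner proceeds as follows.

1. Form the *candidates*: the pattern $x$, and every $d$-separated pattern $s\vee s'$ with $s,s'\in S$, including $s=s'$.
2. Among all sets $H$ of at most $k$ candidates with $S\subseteq L(H)$, output one whose language is least under $\lhd$.

The set $\{x\}$ is always available, so the output exists, belongs to $\mathcal{RP}^k_d$ and covers $S$.

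There are at most $m^2+1$ candidates, each of length at most $m$. A regular pattern $p$ has a deterministic automaton with $O(|p|)$ states, obtained by chaining string-matching automata for its blocks. Two sets can thus be compared under $\lhd$ by breadth-first search in a product of at most $2k$ such automata. This proves the time bound.

Let $S_P$ consist of $T(P)$ and, for each $p\in P$, the two strings obtained by replacing all variables by $a$ and all variables by $b$. Suppose $S_P\subseteq S\subseteq L(P)$. Every $p\in P$ is then a candidate, up to renaming variables, so $P$ is considered in Step 2. Every set $H$ considered there satisfies $T(P)\subseteq L(H)$. By Corollary 2, the least language is $L(P)$. □

To identify $L(P)$ in the limit, run this algorithm on the examples seen so far, and keep the previous hypothesis whenever it is equivalent to the new one.

The degree of the data bound must grow with $k$, however large $d$ is.

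**Proposition 2:** Fix $\sigma\ge2$, $d\ge1$ and $k\ge\sigma+2$. For every $n\ge k$, there is $P\in\mathcal{RP}^k_d$ of size $O(n)$ such that every tell-tale of $L(P)$ within $\mathcal{RP}^k_d$ has at least $\binom{n}{k-\sigma-1}$ elements.

**Proof.** Put $m=k-\sigma-1$ and $C=C_2$. Let $R$ consist of the $\sigma+1$ patterns

$$[Cc]\ \ (c\in\Sigma\setminus\{a,b\}),\qquad[CaC],\qquad[CbC],\qquad[Cb,\dots,Cb],$$

where the last has $m+1$ interior blocks. Let $p=[C,\dots,C]$ have $n+1$ interior blocks. For $1\le j\le n$, obtain $q_j$ from $p$ by changing the $j$-th of them to $Ca$. Put $P=R\cup\{p\}$. For each $m$-element set $J\subseteq\{1,\dots,n\}$, put $Q_J=R\cup\{q_j\mid j\in J\}$. Then $L(Q_J)\subseteq L(P)$.

For $s\in L(p)\setminus L(R)$, fix a parse by $p$. Each of the $n$ gaps between copies of $C$ begins with $a$ or $b$ and has length at least two. At most $m$ of them begin with $b$. If the $j$-th begins with $a$, then $s\in L(q_j)$. Hence $s\notin L(Q_J)$ forces $J$ to be the set of gaps beginning with $b$. The sets $L(P)\setminus L(Q_J)$ are therefore pairwise disjoint.

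Finally, take $aCz_1C\cdots z_nCa$, where $z_j=ba$ for $j\in J$ and $z_j=aa$ otherwise. It contains only the displayed copies of $C$, and so it belongs to $L(P)\setminus L(Q_J)$. Lemma 1 applies. □

## 5. Necessity of the Separation Condition

### 5.1 The Amount of Separation

**Theorem 3:** Fix $\sigma\ge2$, $d\ge1$ and $k\ge115\sigma d$. For every $n\ge1$, there is $P\in\mathcal{RP}^k_d$ of size $O(n)$ such that every tell-tale of $L(P)$ within $\mathcal{RP}^k_d$ has at least $2^n$ elements.

**Proof.** We use the separators $C_1,\dots,C_5$ of Proposition 1. For $c\in\{1,2\}$, a *round* of type $c$ is the sequence

$$(i_1,\dots,i_{10})=(1,2,4,c,3,1,2,4,3,5).$$

Encode it as $U_c=aC_{i_1}aC_{i_2}\cdots aC_{i_{10}}$. Then $|U_c|\le20d+37\le57d$, and neither of $U_1,U_2$ is a prefix of the other. For $\mathbf c\in\{1,2\}^r$ with $r\ge1$, put

$$t_{\mathbf c}=aC_5\,U_{c_1}\cdots U_{c_r}\,a.$$

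The only occurrences of $C_1,\dots,C_5$ in $t_{\mathbf c}$ are the displayed ones.

Let $R$ consist of the patterns $[C_5vc']$, where $c'\in\Sigma$, $v$ is a proper prefix of $U_1$ or $U_2$, and $vc'$ is a prefix of neither. These patterns are $d$-separated, and there are at most $114\sigma d$ of them.

*Claim 1.* $L(aC_5xC_5a)\setminus L(R)$ is the set of all $t_{\mathbf c}$.

*Proof of Claim 1.* In $t_{\mathbf c}$, each $C_5$ is followed by $U_1$, by $U_2$, or only by the final $a$. Hence $t_{\mathbf c}\notin L(R)$.

Conversely, let $aC_5sa$ belong to the difference. Remove from $s$ its longest prefix in $\{U_1,U_2\}^*$, and call the rest $s'$. It is preceded by $C_5$ and begins with neither $U_1$ nor $U_2$. Since no pattern of $R$ matches, $s'$ is a proper prefix of some $U_c$. The string $C_5s'$ ends with $C_5$, while $C_5$ occurs in $C_5U_c$ only as a prefix and as a suffix. Thus $s'=\varepsilon$. (*End of Proof of Claim 1*)

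Let $p=aC_5[C_3,\dots,C_3]C_5a$, with $2n$ interior blocks. Then $t_{\mathbf c}\in L(p)$ exactly when $r\ge n$. For $\mathbf e\in\{1,2\}^n$, write $\bar e_j=3-e_j$ and put

$$q_{\mathbf e}=aC_5\,[\,C_4,\ C_{\bar e_1},C_3,C_4,\ \dots,\ C_{\bar e_n},C_3,C_4\,]\,C_5a.$$

*Claim 2.* $t_{\mathbf c}\in L(q_{\mathbf e})$ if and only if $r\ge n$ and $\mathbf c\ne\mathbf e$.

*Proof of Claim 2.* Membership holds exactly when $4,\bar e_1,3,4,\dots,\bar e_n,3,4$ is a subsequence of the concatenation of the $r$ rounds. Match it greedily from the left. Before the $j$-th triple $(\bar e_j,3,4)$, call the match *late* if it stands at entry 3 of round $j$, and *early* if it stands at entry 8 of round $j-1$. It is late for $j=1$.

- If it is late and $c_j=e_j$, the triple uses entry 6 or 7 and entry 9 of round $j$, and entry 3 of round $j+1$. The match stays late.
- If it is late and $c_j\ne e_j$, the triple uses entries 4, 5 and 8 of round $j$. The match becomes early.
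- If it is early, the triple uses entry 1 or 2, and entries 5 and 8, of round $j$. The match stays early.

So the match needs $n+1$ rounds if $c_j=e_j$ for all $j\le n$, and $n$ rounds otherwise. (*End of Proof of Claim 2*)

Put $P=R\cup\{p\}$ and $Q_{\mathbf e}=R\cup\{q_{\mathbf e}\}$. Both belong to $\mathcal{RP}^k_d$. By the claims, $L(Q_{\mathbf e})=L(P)\setminus\{t_{\mathbf e}\}$ and $t_{\mathbf e}\in L(P)$. Every tell-tale therefore contains all $2^n$ strings $t_{\mathbf e}$. □

For $k\ge\sigma$ we have $5\lambda\le85k/\sigma$. Theorems 2 and 3 and Lemma 1 thus determine the threshold up to a constant factor.

**Corollary 3:** Let $k\ge\sigma\ge2$. Let $d^*$ be the least $d$ for which $\mathcal{RP}^k_d$ is identifiable from positive data in polynomial time and data. Then

$$\frac{k}{115\sigma}<d^*\le\frac{85k}{\sigma}.$$

### 5.2 Long Blocks with Short Periods

One might hope that long interior blocks alone are enough. Blocks of period three already rule this out.

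**Theorem 4:** Fix $\sigma\ge2$, $k\ge6\sigma$ and $M\ge1$. Let $\mathcal C$ be the class of non-empty sets of at most $k$ regular patterns whose interior blocks have length at least $M$. For every $n\ge1$, there is $P\in\mathcal C$ of size $O(n)$ such that every tell-tale of $L(P)$ within $\mathcal C$ has at least $\binom{2n}{n}$ elements.

**Proof.** Increasing $M$ only shrinks the class, so assume that $M$ is even and $M\ge6$. Let $g_i=(baa)^{i-1}b$, $g=g_M$ and $h=g_{M/2}$. Let $R$ contain $[v]$ for each of the following strings $v$:

- $gc$, $gac$, $cg$ and $cag$, for $c\in\Sigma\setminus\{a\}$;
- $gaac$ and $caag$, for $c\in\Sigma\setminus\{a,b\}$;
- $a^3ga^3$ and $g_{M+2}$.

Add to $R$ the pattern $[ha^3h,\dots,ha^3h]$ with $n+1$ interior blocks. Then $R$ has at most $6\sigma-5$ patterns.

Let $p=b^M[g,\dots,g]b^M$, with $2n+1$ interior blocks. For an $n$-element set $J\subseteq\{1,\dots,2n\}$, put $\delta_j=1$ if $j\in J$ and $\delta_j=2$ otherwise. Let $q_J=b^M[F_0,\dots,F_{2n}]b^M$, where

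$$F_0=g_{M+1}aa,\qquad F_j=a^{\delta_j}gaa\ \ (0<j<2n),\qquad F_{2n}=a^{\delta_{2n}}g_{M+1}.$$

Put $P=R\cup\{p\}$ and $Q_J=R\cup\{q_J\}$. Every $F_j$ contains $g$, so $L(Q_J)\subseteq L(P)$.

An *island* of a string is a maximal occurrence of some $g_i$ with $i\ge M$. Number the islands from $0$, and call the string between islands $j-1$ and $j$ *link $j$*.

Let $s\in L(p)\setminus L(R)$. Every occurrence of $g$ in $s$ has at least five symbols on each side, so none of the listed strings $v$ occurs in $s$. It follows that every island equals $g_{M+1}$ and is preceded and followed by $a^3$. An island cannot hold two disjoint copies of $g$, so there are at least $2n+1$ islands. By the last pattern of $R$, at most $n$ links equal $a^3$. All other links have length at least four.

A placement of $F_j$ on an island is *early* if it covers the first $b$ of the island, and *late* if it covers the last $b$. For $0<j<2n$ there are exactly two placements, one of each kind. The unique placements of $F_0$ and $F_{2n}$ are of both kinds. Placements on consecutive islands leave a non-empty gap, with one exception: a late $F_{j-1}$ can be followed by an early $F_j$ if and only if the link between them has length at least $3+\delta_j$.

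*Claim 1.* If $s\in L(P)\setminus L(Q_J)$, then $J$ is the set of indices of the links of $s$ that equal $a^3$.

*Proof of Claim 1.* We have $s\in L(p)\setminus L(R)$. Suppose that $s$ has more than $2n+1$ islands. Place $F_0,\dots,F_{2n-1}$ late on the first $2n$ islands, and place $F_{2n}$ on the last island. This gives $s\in L(q_J)$, a contradiction. So there are exactly $2n+1$ islands.

Suppose that link $j$ has length at least four for some $j\in J$. Place $F_0,\dots,F_{j-1}$ late and the remaining blocks early. Again $s\in L(q_J)$. Hence all $n$ links indexed by $J$ equal $a^3$, and no other link can. (*End of Proof of Claim 1*)

Thus the sets $L(P)\setminus L(Q_J)$ are pairwise disjoint. To see that they are non-empty, take

$$s_J=b^Ma^3\,g_{M+1}\,a^{2+\delta_1}\,g_{M+1}\cdots a^{2+\delta_{2n}}\,g_{M+1}\,a^3b^M.$$

It contains none of the listed strings $v$, and it has exactly $n$ occurrences of $ha^3h$. Hence $s_J\in L(p)\setminus L(R)$.

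A parse of $s_J$ by $q_J$ would place each $F_j$ on island $j$. The block $F_0$ is late, and link $j$ has length only $2+\delta_j$. By induction, no $F_j$ with $j\ge1$ is early, which is impossible for $F_{2n}$. So $s_J\notin L(Q_J)$, and Lemma 1 applies. □

## 6. Conclusion

For every fixed $k$, unions of $k$ regular patterns can be learned from positive data in polynomial time and data over any alphabet with at least two symbols, provided that the patterns are $d$-separated with $d\ge5\lambda$. For $k\ge\sigma$, separation of order $k/\sigma$ is both necessary and sufficient. The trade between non-adjacency and alphabet size found in [7] therefore continues beyond the range of compactness, down to two letters. There, Theorem 1 takes over the role of compactness.

Three questions remain open. The first is whether a minimal union in $\mathcal{RP}^k_d$ can be computed in polynomial time for every sample when $d\ge5\lambda$. The second is the best degree of the data bound, which lies between $k-\sigma-1$ and $O(k^2)$. The third is whether a similar separation condition permits efficient learning of unions of tree patterns with internal variables.
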